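# Adversarial Robustness Guarantees for Deep Neural Networks Trained with Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network with random weights keeps its prediction under every perturbation smaller than about $1/\sqrt n$ times the norm of the input, where $n$ is the input dimension. De Palma, Kiani and Lloyd proved this guarantee and conjectured that it survives gradient training when the labels are typical for the initialization. We answer this question at infinite width, for labels generated by a random network with the same architecture. For deep fully connected networks the guarantee survives, in every $\ell^p$ norm, for every set of training inputs and at every step of gradient descent. For convolutional networks it fails: $O(n^{3/2})$ correctly labeled inputs, chosen without knowledge of the target, reduce the radius to $O(1/n)$, and this is the exact worst-case order. The positive result rests on a Lipschitz bound for regression with the ReLU neural tangent kernel whose constant depends neither on the data nor on the dimension.

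## 1. Introduction

The prediction of a deep neural network can often be reversed by a very small change of its input (Szegedy et al., 2014). For networks with random weights, the necessary size of the change is understood. De Palma, Kiani and Lloyd (2021) proved that at infinite width it is at least $\tilde\Omega(1/\sqrt n)$ times the norm of the input, for both fully connected and convolutional networks. They observed that the same holds after Bayesian inference if the labels come from a random network with the same architecture, since a posterior sample then has the law of the prior.

Their main open problem is the extension to networks trained with gradient methods. They conjectured that it is possible when the labels are typical for the initialization, and that it would reveal how robustness depends on the architecture. The conjecture is informal. We make it precise with the hypothesis of their Bayesian result: the training inputs are arbitrary, and the labels are the outputs of an independent random network.

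The original proof does not extend, because it needs a kernel with a Lipschitz feature map. Training is governed by the neural tangent kernel (NTK), whose feature map for the ReLU is only Hölder continuous with exponent $1/2$ (Bietti & Mairal, 2019). We show that this regularity guarantees a relative radius of order $1/n$ (Theorem 2). The question is whether training on typical labels can actually produce such rough functions.

Our main result is that for fully connected networks it cannot (Theorem 1), while for convolutional networks it can (Theorem 3). Up to logarithmic factors, the guaranteed relative radii are as follows.

| Architecture | Untrained or Bayesian (known) | Gradient descent, worst-case training inputs (this paper) |
|---|---|---|
| Fully connected | $1/\sqrt n$ | $1/\sqrt n$ |
| Convolutional | $1/\sqrt n$ | $1/n$, and this is attained |

Theorem 1 makes no assumption on the number, the distribution or the separation of the training inputs. In Theorem 3 the target, the initial network and the Bayesian classifier all have radius $\tilde\Omega(1/\sqrt n)$. The closer adversarial examples are therefore created by gradient descent.

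Theorem 1 follows from a deterministic result (Theorem 4). If the target has unit norm in the Hilbert space of the prior, then its NTK interpolant on any finite set has bounded Lipschitz constant. This also gives a guarantee for arbitrary labels (Corollary 1).

### 1.1 Related Works

Adversarial examples at relative $\ell^2$ distance about $1/\sqrt n$ exist for random fully connected networks (Daniely & Schacham, 2020; Bartlett et al., 2021; Montanari & Wu, 2023) and for classes of random convolutional networks (Daniely, 2025; Daniely & Mehalel, 2026). Guarantees for Gaussian processes based on bounds for their suprema are due to Cardelli et al. (2019) and De Palma et al. (2021). Our Lemma 4 uses the conditioning argument of the latter paper.

Most results on trained networks prove vulnerability (Wang et al., 2022; Vardi et al., 2022; Rabinovich & Weiss, 2026). The closest positive result is by Hou et al. (2026). They prove that early-stopped NTK regression has minimax adversarial risk for independent inputs whose density is bounded above and below, with constants that depend on the dimension. They also show that interpolating noisy labels harms robustness, as do Hao & Zhang (2024). The labels in Theorem 3 have no noise. Its construction uses features of small amplitude that correlate with the label, in the spirit of Ilyas et al. (2019).

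We use the infinite-width training dynamics of Jacot et al. (2018), Lee et al. (2019) and Arora et al. (2019). Lemma 1 refines the singularity analysis of the ReLU NTK by Chen & Xu (2021).

The strategy for Theorem 4 comes from elliptic equations. Mayboroda & Maz'ya (2014) used positivity of weighted energies to bound derivatives of solutions of the Dirichlet problem for $(-\Delta)^m$ in arbitrary domains. For odd $n$ and $m=(n+1)/2$, which is the Sobolev order of the ReLU NTK, they bound the gradient, with constants that depend on $n$. Here the dependence on $n$ is the whole question, the operator is nonlocal, and finite training times must be covered. We obtain the required positivity from the algebraic identity (17).

## 2. Setup

An input has $n_C$ channels and pixels in a discrete torus $\mathcal I$, so that $n=n_C|\mathcal I|$. The network has $L$ convolutional ReLU layers with patches $\mathcal P^{(1)},\dots,\mathcal P^{(L)}\subseteq\mathcal I$, followed by flattening and a linear output. The predicted label is the sign of the output. Fully connected networks are the case $|\mathcal I|=1$. The first layer has biases of variance $b^2>0$, and the other layers have none. These networks belong to the class of De Palma et al. (2021).

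We work at infinite width, in the NTK parametrization.

- **Kernels:** Let $\Psi(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/\pi$. For $\alpha\in\mathcal I$, set
$$K^{(1)}_\alpha(x,y)=\Theta^{(1)}_\alpha(x,y)=b^2+\operatorname*{avg}_{\gamma\in\mathcal P^{(1)}}\frac{x_{\alpha+\gamma}\cdot y_{\alpha+\gamma}}{n_C}.$$
Put $q^{(l)}_\alpha(x)^2=K^{(l)}_\alpha(x,x)$ and $\rho^{(l)}_\alpha=K^{(l)}_\alpha(x,y)/\big(q^{(l)}_\alpha(x)q^{(l)}_\alpha(y)\big)$, and define
$$V^{(l)}_\alpha=q^{(l)}_\alpha(x)\,q^{(l)}_\alpha(y)\,\Psi(\rho^{(l)}_\alpha),\qquad W^{(l)}_\alpha=V^{(l)}_\alpha+\Theta^{(l)}_\alpha\,\Psi'(\rho^{(l)}_\alpha),$$
$$K^{(l+1)}_\alpha=\operatorname*{avg}_{\gamma\in\mathcal P^{(l+1)}}V^{(l)}_{\alpha+\gamma},\qquad \Theta^{(l+1)}_\alpha=\operatorname*{avg}_{\gamma\in\mathcal P^{(l+1)}}W^{(l)}_{\alpha+\gamma},$$
with $\mathcal P^{(L+1)}=\mathcal I$. A random network is the centered Gaussian process with covariance $K=K^{(L+1)}$, and the NTK is $\Theta=\Theta^{(L+1)}$. We write $q(x)^2=K(x,x)=b^2+\|x\|_2^2/n$.

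- **Data:** The target $f$ and the initial network $g_0$ are independent random networks. The set $X=\{x_1,\dots,x_m\}$ of training inputs is arbitrary and fixed. The labels are $f(x_1),\dots,f(x_m)$.

- **Training:** One step on the squared loss maps $g$ to $g-T(g-f)$, where
$$Tu=\sum_{i=1}^m\lambda_i\,u(x_i)\,\Theta(\cdot,x_i),\qquad\lambda_i\ge0.\tag{1}$$
We assume the step size condition $\|T\|\le1$ on the Hilbert space of $\Theta$. Gradient descent uses the same $\lambda_i$ at each step. Stochastic gradient descent (SGD) may change them, independently of $f$ and $g_0$, and we condition on their values. The trained network is
$$g=f+R(g_0-f),\tag{2}$$
where $R$ is a product of operators $1-T$. For gradient flow, $R=e^{-tT}$.

- **Convergence:** Any of these algorithms, if its training loss tends to zero, converges to (2) with $R=1-\Pi$. Here $\Pi u=\Theta(\cdot,X)\,\Theta(X,X)^{+}u(X)$ is the orthogonal projection on the span of the functions $\Theta(\cdot,x_i)$. We then say that $g$ is *trained to convergence*.

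The letters $\mu,\nu,\sigma$ denote finitely supported complex measures. For a real symmetric kernel $F$ we put $F(\mu,\nu)=\sum_{x,y}\overline{\mu(x)}F(x,y)\nu(y)$. We write $F\preceq F'$ if $F'-F$ is positive semidefinite, so that $K\preceq\Theta$. If $F\succeq0$, then $\|u\|_F$ is the norm of a function $u$ in the reproducing kernel Hilbert space $\mathcal H_F$, and
$$\|\mu\|_F=F(\mu,\mu)^{1/2}=\sup\{|\mu(u)|:\|u\|_F\le1\}.$$
Products of kernels are pointwise. We use the following standard facts.

- If $F,F'\succeq0$, then $FF'\succeq0$ and $\|uv\|_{FF'}\le\|u\|_F\|v\|_{F'}$.
- If $\pm E\preceq F$, then $|E(\mu,\nu)|\le\|\mu\|_F\|\nu\|_F$.
- On a unit sphere, $F=\sum_jF_j(x\cdot y)^j$ is positive semidefinite if all $F_j\ge0$. The function $\sum_ju_j(x\cdot x_0)^j$ then has squared norm at most $\sum_j|u_j|^2/F_j$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $L$.

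## 3. Theoretical Results

Fix an input $x_0$ and a compact set of perturbations $\Delta\subset\mathbb R^n$ containing $0$. The probability that an adversarial example exists and the Gaussian width of $\Delta$ are
$$p(\Delta)=\mathbb P\big(\exists\,x\in x_0+\Delta:\ g(x)\,g(x_0)\le0\big),\qquad \omega(\Delta)=\mathbb E\sup_{v\in\Delta}G\cdot v,$$
where $G$ is a standard Gaussian vector.

**Theorem 1** (robustness guarantee for trained fully connected networks). *Let the network be fully connected with $L\ge2$, and let $0<\delta<1$. For any training inputs and any $x_0$, we have $p(\Delta)\le\delta$ whenever*
$$\omega(\Delta)\le c\,\delta\,\|x_0\|_2/\Lambda .$$
*Here $\Lambda=1$ if $g$ is trained to convergence. After any given number of steps of gradient descent, or at any given time of gradient flow, $\Lambda=\ln\ln(16n/\delta)$.*

**Theorem 2** (robustness guarantee for every architecture). *For any network of Section 2, any training inputs, any $x_0$ and any $0<\delta<1$, we have $p(\Delta)\le\delta$ whenever*
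$$\omega(\Delta)\le c\,\delta^2\,\|x_0\|_2/\sqrt n .$$
*This holds after any given number of steps of SGD and at convergence.*

We prove both theorems in Appendix B.

*Remark 1* ($\ell^p$ guarantees). Let $1/p+1/p'=1$. The $\ell^p$ ball of radius $r$ has width $r\,\mathbb E\|G\|_{p'}\le Cr\,n^{1-1/p}\sqrt{\min(p',\ln2n)}$. Suppose that the entries of $x_0$ are of order one. For fixed $p>1$, Theorem 1 certifies $r/\|x_0\|_p$ of order $\delta/(\Lambda\sqrt n)$, and Theorem 2 certifies order $\delta^2/n$. For $p=1$ both lose a factor $\sqrt{\ln 2n}$. The original guarantee for untrained networks loses $(\ln n)^{3/2}$.

The next result, proved in Appendix C, shows that the dependence on $n$ in Theorem 2 is optimal.

**Theorem 3** (gradient descent creates adversarial examples in convolutional networks). *Let $n_C\ge3$ and $L\ge1$. There is $c>0$, depending only on $L$, $n_C$, $b$ and the cardinalities of $\mathcal P^{(1)},\dots,\mathcal P^{(L)}$, with the following property. For any $x_0\in[0,1]^n$ and $0<\epsilon\le1/4$, there is a set $X\subset[0,1]^n$ of at most $2n/\sqrt\epsilon$ inputs such that the network trained to convergence on $X$ satisfies*
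$$\mathbb P\big(\exists\,x'\in[0,1]^n:\ \|x'-x\|_\infty\le\epsilon,\ g(x')\,g(x)<0\big)\ge1-4e^{-cn\epsilon}$$
*for each $x\in X\cup\{x_0\}$.*

*Remark 2.* Take $\epsilon=\ln(4/\delta)/(cn)$ with $\delta$ fixed, and let the entries of $x_0$ be of order one. Then $|X|=O(n^{3/2})$, and the perturbation has relative size $O(1/n)$ in all the $\ell^p$ norms at once. The failure also occurs at the training inputs, where $g$ equals the target.

We now state the result behind Theorem 1. For a fully connected network, the point $\hat x=(b,x/\sqrt n)/q(x)$ lies on the unit sphere $S\subset\mathbb R^{n+1}$, and
$$K(x,y)=q(x)q(y)\,\kappa(\hat x\cdot\hat y),\qquad\Theta(x,y)=q(x)q(y)\,\theta(\hat x\cdot\hat y).$$
Here $\kappa=\kappa_{L+1}$ and $\theta=\theta_{L+1}$, where
$$\kappa_1(t)=\theta_1(t)=t,\qquad\kappa_{l+1}=\Psi(\kappa_l),\qquad\theta_{l+1}=\kappa_{l+1}+\theta_l\,\Psi'(\kappa_l).\tag{3}$$
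Dividing all functions by $q$ gives the same training problem on $S$, with kernels $K=\kappa(x\cdot y)$ and $\Theta=\theta(x\cdot y)$ and weights $\lambda_iq(x_i)^2$. Signs and $\|T\|$ are unchanged.

**Theorem 4** (dimension-free smoothness of NTK regression). *Let $L\ge2$, let $X\subset S$ be any finite set, and let $T$ be as in (1) with $\|T\|\le1$. Let $h\in\mathcal H_K$ and $x,y\in S$. If $R=1-\Pi$, or $R=(1+zT)^{-1}$ with $\operatorname{Re}z\ge-1/2$, then*
$$|Rh(x)-Rh(y)|\le C\,\|h\|_K\,\|x-y\|_2.\tag{4}$$
*Moreover, if $R=(1-T)^k$ or $R=e^{-tT}$, then for every $0<\eta\le1/4$*
$$|Rh(x)-Rh(y)|\le C\ln(1/\eta)\,\|h\|_K\,\|x-y\|_2^{1-\eta}.\tag{5}$$

We prove (4) in Section 3.1 and (5) in Appendix A. Since Theorem 4 is deterministic, it also applies to labels that do not come from a random network.

**Corollary 1** (arbitrary labels). *Let a fully connected network with $L\ge2$ be trained to convergence on any fixed labels $y\in\mathbb R^m$. For any $x_0$, $0<r\le1/2$ and $0<\delta<1$, with probability at least $1-\delta$ all $x$ with $\|x-x_0\|_2\le r\|x_0\|_2$ satisfy*
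$$\left|\frac{g(x)}{q(x)}-\frac{g(x_0)}{q(x_0)}\right|\le Cr\left(\sqrt{y^\top K(X,X)^{-1}y}+\sqrt n+\sqrt{\ln(2/\delta)}\right).$$

*Remark 3.* Up to an additive constant, $\frac12y^\top K(X,X)^{-1}y$ is the negative log-likelihood of the labels under the prior. If it is $O(n)$, then a margin of order one gives a relative radius of order $1/\sqrt n$. This includes labels $\pm1$.

### 3.1 Proof of Theorem 4, Part I

Since $1-\Pi$ is the limit of $(1+zT)^{-1}$ as $z\to+\infty$ when all $\lambda_i>0$, it suffices to treat the resolvent. Fix $z$ with $\operatorname{Re}z\ge-1/2$, a function $h$ with $\|h\|_K\le1$, and $x_0\in S$. We show that $e=(1+zT)^{-1}h$ satisfies $|e(y)-e(x_0)|\le C\|y-x_0\|_2$ for all $y\in S$.

In Appendix D.1 we prove the following description of the kernels.

**Lemma 1.** *For $L\ge2$ there are $c_0,c_1>0$ such that*
$$\theta(t)=-(c_0+c_1t)\sqrt{1-t^2}+r(t),$$
*and the $j$-th Taylor coefficients of $r$ and $\kappa$ are $O((j+1)^{-5/2})$. The $j$-th coefficient of $\theta$ lies between $c(j+1)^{-3/2}$ and $C(j+1)^{-3/2}$.*

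Comparing coefficients gives
$$\Theta^2\preceq C\Theta,\qquad K\preceq CK_*,\qquad\text{where } K_*=\sum_{j\ge0}(j+1)^{-5/2}(x\cdot y)^j .$$
Hence the complexified space $\mathcal H=\mathcal H_\Theta$ is an algebra with $\|uv\|\le C\|u\|\|v\|$. Norms and scalar products without subscript refer to $\mathcal H$, and scalar products are antilinear in the first argument. Lemma 1 also shows that $r$ is Lipschitz, so $|\theta(\pm x\cdot y)-\theta(\pm1)|\le C\|x-y\|_2$.

The function $\theta$ is singular at both $1$ and $-1$, so we must treat the two *poles* $\pm x_0$ together. Let $\mathcal H_0\subset\mathcal H$ consist of the functions that vanish at the poles, and let $\Theta_0$ be its kernel. Put
$$a(x)=\sqrt{1-(x\cdot x_0)^2},\qquad\chi_\pm(x)=(1\pm x\cdot x_0)/2 .$$
We have $\Theta_0(x,x)\le\min_\pm\|\delta_x-\delta_{\pm x_0}\|_\Theta^2\le Ca(x)$, and therefore
$$|u(x)|^2\le C\,a(x)\,\|u\|^2\qquad(u\in\mathcal H_0).\tag{6}$$

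The key step is the following lemma, proved in Appendix D.2.

**Lemma 2** (weighted positivity). *There is a function $w$ with $ca\le w\le a$ such that the kernel*
$$Q(x,y)=\big(w(x)+w(y)\big)\,\Theta_0(x,y)$$
*is positive semidefinite, and every measure $\sigma$ satisfies:*

1. $\|w\sigma\|_\Theta\le C\|\sigma\|_Q$;
2. $|\sigma(uv)|\le C\|\sigma\|_Q\|u\|\|v\|$ *for all $u,v\in\mathcal H_0$;*
3. $|\sigma(u+av)|\le C\|\sigma\|_Q\big(\|u\|_{K_*}+\|v\|\big)$ *whenever $u$ vanishes at the poles.*

Let $\phi_\pm\in\mathcal H_0^\perp$ equal $1$ at $\pm x_0$ and $0$ at $\mp x_0$. Since $|\theta(-1)|<\theta(1)$, these are bounded linear combinations of the two functions $\theta(\pm x\cdot x_0)$. By Lemma 1, each of the functions
$$h^\circ=h-h(x_0)\phi_+-h(-x_0)\phi_-,\qquad(1-\chi_+)\phi_+,\qquad(1-\chi_-)\phi_-$$
has the form $u+av$ of item 3, with $\|u\|_{K_*}+\|v\|\le C$.

**Lemma 3.** *Let $\mu$ have no mass at the poles, and let $\xi=\sum_x\mu(x)\Theta_0(\cdot,x)$. For $\epsilon\ge0$ put $\sigma_\epsilon=\mu/(w+\epsilon)$, and let $I=\sup_{\epsilon\ge0}\|\sigma_\epsilon\|_Q<\infty$. Then*
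$$I^2\le2\sup_{\epsilon\ge0}\operatorname{Re}\bar\sigma_\epsilon(\xi),\qquad|\xi|\le C\,I\,w,\qquad\|\mu\|_\Theta\le C\,I .$$

*Proof.* Since $\mu=(w+\epsilon)\sigma_\epsilon$, we have $2\operatorname{Re}\bar\sigma_\epsilon(\xi)=\|\sigma_\epsilon\|_Q^2+2\epsilon\|\sigma_\epsilon\|_{\Theta_0}^2$. This gives the first claim. For $\epsilon=w(y)$ we have $\xi(y)=Q(\delta_y,\sigma_\epsilon)$, and $Q(y,y)\le Cw(y)^2$ gives the second. The third is item 1 of Lemma 2 applied to $\sigma_0$. ∎

Let $P=\sum_i\lambda_i\delta_{x_i}$, and let $P^\circ$ be $P$ with any mass at the poles removed. The total mass is $P(1)=\langle1,T1\rangle\le\|1\|^2\le C$. Define
$$\mathcal B(u,v)=\langle u,(1+zT)v\rangle=\langle u,v\rangle+zP(\bar uv),\qquad\mathcal E(u)=\|u\|^2+|z|\,P(|u|^2).$$
Writing $1+zs=(1-s/2)+(z+1/2)s$ shows that
$$|1+zs|\ge c\,(1+|z|s)\qquad\text{for }0\le s\le1,\quad|\arg(z+1/2)|\le3\pi/4.\tag{7}$$
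Consequently
$$|\mathcal B(u,u)|\ge c\,\mathcal E(u),\qquad|\mathcal B(u,v)|^2\le\mathcal E(u)\,\mathcal E(v).\tag{8}$$
The function $e$ is characterized by $\mathcal B(v,e)=\langle v,h\rangle$ for all $v\in\mathcal H$. We first solve this equation with prescribed values at the poles, and then bound those values.

**Step 1: value zero at both poles.** By (8) and the Lax–Milgram theorem, there is a unique $u\in\mathcal H_0$ with $\mathcal B(v,u)=\langle v,h\rangle$ for all $v\in\mathcal H_0$, and $\|u\|\le C$. Choosing $v=\Theta_0(\cdot,y)$ gives $u=h^\circ-\xi$, where $\xi$ is associated as in Lemma 3 with $\mu=zuP^\circ$. Item 3 of Lemma 2, the bound $\operatorname{Re}z\ge-1/2$ and (6) give
$$\operatorname{Re}\bar\sigma_\epsilon(\xi)=\operatorname{Re}\bar\sigma_\epsilon(h^\circ)-\operatorname{Re}z\;P^\circ\!\left(\frac{|u|^2}{w+\epsilon}\right)\le CI+C .$$
By Lemma 3, $I^2\le CI+C$, so $I\le C$. Item 3 with $\sigma=\delta_y$ gives $|h^\circ|\le Cw$. Therefore
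$$|u(y)|\le C\|y-x_0\|_2,\qquad\|\mu\|_\Theta\le C.\tag{9}$$

**Step 2: value one at one pole.** For $j\in\{+,-\}$, let $\psi_j\in\phi_j+\mathcal H_0$ be the unique function with $\mathcal B(v,\psi_j)=0$ for all $v\in\mathcal H_0$. Put $\mathcal E_j=\mathcal E(\psi_j)$. Since $\psi_j$ takes the value $1$, we have $\mathcal E_j\ge c$. As in Step 1, $\psi_j=\phi_j-\xi_j$, where $\xi_j$ is associated with $\mu_j=z\psi_jP^\circ$.

We drop the index $j$. Both $\xi$ and $\chi-\psi$ lie in $\mathcal H_0$ and have squared norm at most $C\mathcal E$. We apply $\bar\sigma_\epsilon$ to the identity
$$\xi=(1-\chi)\phi-(1-\chi)\psi+\psi\xi+(\chi-\psi)\xi$$
and bound the real parts of the four terms.

- The first is at most $CI$, by item 3 of Lemma 2.
- The second equals $-\operatorname{Re}z\,P^\circ\big((1-\chi)|\psi|^2/(w+\epsilon)\big)$. Since $\chi(1-\chi)=a^2/4$, (6) gives $(1-\chi)|\psi|^2\le2\chi(1-\chi)+2|\chi-\psi|^2\le Ca\,\mathcal E$. This term is thus at most $C\mathcal E$.
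- The third is at most $|z|\,P^\circ(|\psi|^2|\xi|/w)\le C\mathcal EI$, by Lemma 3.
- The fourth is at most $C\mathcal EI$, by item 2 of Lemma 2.

Thus $I^2\le C(I+\mathcal E+\mathcal EI)$, and $I\le C\mathcal E$ because $\mathcal E\ge c$. Lemma 3 gives
$$|\psi_j(y)-\psi_j(x_0)|\le C\mathcal E_j\|y-x_0\|_2,\qquad\|\mu_j\|_\Theta\le C\mathcal E_j.\tag{10}$$

**Step 3: the values at the poles.** Let $e_\pm=e(\pm x_0)$ and $\psi=e_+\psi_++e_-\psi_-$. By uniqueness in Step 1, $e=u+\psi$. In view of (9) and (10), it remains to prove that $|e_j|\,\mathcal E_j\le C$ for both $j$.

Let $\Gamma_{ij}=\mathcal B(\phi_i,\psi_j)=\mathcal B(\psi_i,\psi_j)$. By (8), $|\Gamma_{jj}|\ge c\mathcal E_j$. For $i\ne j$ the product $\phi_i\psi_j$ vanishes at both poles, so (10) gives
$$|\Gamma_{ij}|=|\langle\phi_i,\phi_j\rangle+\mu_j(\phi_i)|\le C\mathcal E_j .$$
Testing the equation for $e$ with $\phi_i$ and using (9), we get
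$$\Big|\sum_j\Gamma_{ij}e_j\Big|=|\langle\phi_i,h\rangle-\mu(\phi_i)|\le C.\tag{11}$$
Let $k$ be an index with the largest $|e_k|$. By (8) and (11),
$$\mathcal E(\psi)\le C\Big|\sum_{i,j}\bar e_i\Gamma_{ij}e_j\Big|\le C|e_k| .$$
Since $\chi_k\psi-e_k\psi_k\in\mathcal H_0$ and $\mathcal E(\chi_k\psi)\le C\mathcal E(\psi)$, we have
$$c\,|e_k|\,\mathcal E_k\le|\mathcal B(\chi_k\psi,\psi_k)|\le C\sqrt{|e_k|\,\mathcal E_k}.$$
Hence $|e_k|\mathcal E_k\le C$. For the other index $i$, (11) gives $c|e_i|\mathcal E_i\le C+|\Gamma_{ik}e_k|\le C$. This proves (4). ∎

## 4. Discussion

With labels drawn from the prior, gradient descent preserves the $1/\sqrt n$ robustness of deep fully connected ReLU networks for all training inputs. For convolutional networks typical labels are not enough, and the worst-case radius has order $1/n$. The two architectures have the same guarantee at initialization, so the difference is due to training. De Palma et al. (2021) proposed a gap between gradient descent and Bayesian inference as one explanation of their CIFAR10 experiments. Theorem 3 shows that this gap can be a factor $\sqrt n$, up to logarithms.

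Our results have several limits. They concern infinite width, fixed depth and the squared loss, for networks without pooling, skip connections or biases after the first layer. For SGD we obtain the radius $1/\sqrt n$ only at convergence, and intermediate iterates are covered only by Theorem 2. We do not know whether the factor $\ln\ln n$ for intermediate iterates of gradient descent is necessary. Binary labels are covered only through Corollary 1.

The training set of Theorem 3 is a worst-case construction. It pairs very small variations in otherwise constant regions of the image with larger variations in regions that change from image to image. It would be interesting to know how much of this structure natural images contain, and which condition on the inputs restores the radius $1/\sqrt n$.

## A. Proof of Theorem 4, Part II

Let $\|h\|_K\le1$ and $\epsilon=\|x-y\|_2$, and consider the rational function
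$$F(z)=(\delta_x-\delta_y)\big((1+zT)^{-1}h\big).$$
Part I gives $|F(z)|\le C\epsilon$ for $|\arg(z+1/2)|\le\pi/2$. By (7) and $\|\delta_x-\delta_y\|_\Theta\le C\sqrt\epsilon$, we have $|F(z)|\le C\sqrt\epsilon$ for $|\arg(z+1/2)|\le3\pi/4$. The three lines theorem in the variable $\ln(z+1/2)$ gives
$$|F(z)|\le C\epsilon^{1-\eta}\qquad\text{for }|\arg(z+1/2)|\le\pi(1+\eta)/2 .$$

The case $k=0$ is $F(0)$. For $k\ge1$, let $\mathcal C$ be the boundary of the part of this sector where $|z+1/2|\le k$. It encloses $0$ and no point of $(-\infty,-1]$. Computing the residue at $0$ gives
$$(1-T)^k=\frac1{2\pi i}\oint_{\mathcal C}\Big(1+\frac1z\Big)^k(1+zT)^{-1}\,\frac{dz}z .$$
It remains to show that $\oint_{\mathcal C}|1+1/z|^k\,|dz|/|z|\le C\ln(1/\eta)$.

On the circular arc $|z|\ge k/2$, so the arc contributes at most $4\pi e^2$. On the two segments, write $z=-1/2+se^{\pm i\pi(1+\eta)/2}$. Then
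$$|1+z|^2=|z|^2-2s\sin(\pi\eta/2),\qquad\max(1/2,s)\le|z|\le s+1/2 .$$
The range $s\le1$ contributes at most $4$. The range $1\le s\le k$ contributes at most
$$2\int_1^ke^{-k\eta/(3s)}\,\frac{ds}s\le2\int_{\eta/3}^\infty e^{-u}\,\frac{du}u\le C\ln(1/\eta).$$
This proves (5) for $(1-T)^k$. The claim for gradient flow follows from $e^{-tT}=\lim_k(1-tT/k)^k$. ∎

## B. Proofs of Theorems 1 and 2 and of Corollary 1

We use the classical inequalities of Sudakov–Fernique, Sudakov, Dudley and Borell–TIS (Ledoux & Talagrand, 1991; Adler & Taylor, 2007). We also use Urysohn's inequality: among convex bodies of given volume, Euclidean balls have the smallest Gaussian width (Pisier, 1989).

**Lemma 4.** *Let $u$ be a continuous centered Gaussian process on a compact convex set $\Omega\subset\mathbb R^n$ containing $0$, and let $\omega=\omega(\Omega)$. Suppose that $\operatorname{Var}u(0)\ge1/2$ and*
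$$\mathbb E\big(u(v)-u(v')\big)^2\le A^2\|v-v'\|_2^2+B^2\|v-v'\|_2 .$$
*Then, with an absolute constant $C$,*
$$\mathbb P\big(\exists\,v\in\Omega:u(v)u(0)\le0\big)\le C\big(A\,\omega+B\,(\sqrt n\,\omega)^{1/2}\big).$$

*Proof.* Let $s=\mathbb E\sup_v(u(v)-u(0))$. We first bound the probability by $Cs$, and may assume that $s$ is small. Write $u(v)=k(v)u(0)+\tilde u(v)$ with $\tilde u$ independent of $u(0)$. The standard deviation of $u(v)-u(0)$ is at most $\sqrt{2\pi}\,s$, so $k(v)\ge1/2$. The process $\tilde u$ vanishes at $0$, and its increments have no larger variance than those of $u$. By Sudakov–Fernique, $\mathbb E\sup|\tilde u|\le2s$. The event in question implies $|u(0)|\le2\sup|\tilde u|$, which has probability at most $Cs$ because $u(0)$ has bounded density.

By Sudakov–Fernique again, we may bound $s$ using $A\,G\cdot v$ plus $B$ times an independent Lévy Brownian motion. Dudley's inequality for the latter gives
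$$s\le A\omega+CB\int_0^\infty\sqrt{\ln\mathcal N(\tau^2)}\,d\tau ,$$
where $\mathcal N(r)$ is the Euclidean covering number of $\Omega$. Sudakov's inequality gives $\ln\mathcal N(r)\le C\omega^2/r^2$. A volume comparison and Urysohn's inequality, applied to the $r/2$-neighborhood of $\Omega$, give $\ln\mathcal N(r)\le n\ln\big(1+C\omega/(r\sqrt n)\big)$. We use the first bound for $\tau^2\ge\omega/\sqrt n$ and the second otherwise. Each part of the integral is at most $C(\sqrt n\,\omega)^{1/2}$. ∎

For a real measure $\nu$, define the measure $R^*\nu$ by $(R^*\nu)(u)=\nu(Ru)$. By (2),
$$\operatorname{Var}\nu(g)=\|\nu-R^*\nu\|_K^2+\|R^*\nu\|_K^2.\tag{12}$$
Since $R$ is a contraction of $\mathcal H_\Theta$ and $K\preceq\Theta$, it follows that
$$\tfrac12\|\nu\|_K^2\le\operatorname{Var}\nu(g)\le5\|\nu\|_\Theta^2.\tag{13}$$

Write $x=x_0+\sqrt n\,q(x_0)\,v$, and let $\Omega$ be the convex hull of $\Delta/(\sqrt n\,q(x_0))$. Note that $\sqrt n\,q(x_0)\ge\|x_0\|_2$. Every $v\in\Omega$ has norm at most $\sqrt{2\pi}\,\omega(\Omega)$, which is at most $1/2$ under the hypothesis of either theorem if $c$ is small. Hence $1/2\le q(x)/q(x_0)\le3/2$.

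### B.1 Proof of Theorem 1

Let $u(v)=g(x)/q(x)$. By (13), $\operatorname{Var}u(0)\ge1/2$. The map $v\mapsto\hat x$ is $4$-Lipschitz for $\|v\|_2\le1/2$. On the sphere, Theorem 4 bounds $\|R^*(\delta_{\hat x}-\delta_{\hat y})\|_K$ by duality, and its case $z=0$ bounds $\|\delta_{\hat x}-\delta_{\hat y}\|_K$. At convergence, (4) and (12) therefore allow us to apply Lemma 4 with $A=C$ and $B=0$. The claim follows.

For finite training time, put $\tau=\delta/(16n)$ and $\eta=1/(4\ln(1/\tau))$. Considering separately $\epsilon\ge\tau^4$ and $\epsilon<\tau^4$ gives $\epsilon^{1-\eta}\le3\epsilon+\tau\sqrt\epsilon$. By (5), Lemma 4 applies with $A=C\Lambda$ and $B=C\Lambda\tau$. Since $\omega(\Omega)\le c\delta/\Lambda$ and $\Lambda\delta\le16n$, the probability is at most $C(c+\sqrt c)\,\delta$. This is at most $\delta$ for small $c$. ∎

### B.2 Proof of Theorem 2

Fix $x,y$, let $\epsilon=\|x-y\|_2/\sqrt n$, and write $d(F)=\|\delta_x-\delta_y\|_F^2$. Since $\Psi(t)\ge t$ and $\Psi(1)=1$, we have $d(V^{(l)}_\alpha)\le d(K^{(l)}_\alpha)$. Hence $\operatorname{avg}_\alpha d(K^{(l)}_\alpha)\le\epsilon^2$ for all $l$.

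Fix $l,\alpha$, and let $q=q^{(l)}_\alpha(x)$, $q'=q^{(l)}_\alpha(y)$ and $\vartheta=\arccos\rho^{(l)}_\alpha$. We have $|\Theta^{(l)}_\alpha(x,y)|\le lqq'$, as well as
$$1-\Psi'(\rho^{(l)}_\alpha)=\vartheta/\pi\le\sin(\vartheta/2),\qquad4qq'\sin^2(\vartheta/2)\le d(K^{(l)}_\alpha).$$
Therefore
$$d(W^{(l)}_\alpha)\le d(K^{(l)}_\alpha)+d(\Theta^{(l)}_\alpha)+l\sqrt{qq'\,d(K^{(l)}_\alpha)} .$$
We average over $\alpha$, apply Cauchy–Schwarz and sum over $l$. Since $\epsilon\le q(x)+q(y)$, this gives $d(\Theta)\le C\epsilon\,(q(x)+q(y))$. By (13), Lemma 4 applies to $u(v)=g(x)/q(x_0)$ with $A=0$ and $B=C$. The claim follows. ∎

### B.3 Proof of Corollary 1

The matrix $K(X,X)$ is invertible, because the points $\hat x_i$ are distinct and all coefficients of $\kappa$ are positive (Appendix D.1). Let $h=K(\cdot,X)K(X,X)^{-1}y$, so that $\|h\|_K^2=y^\top K(X,X)^{-1}y$. We have $g=\Pi h+(1-\Pi)g_0$.

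After division by $q$, the first term is $C\|h\|_K$-Lipschitz in $v$ by (4). The second is a centered Gaussian process whose increments have standard deviation at most $C\|v-v'\|_2$. By Sudakov–Fernique and Borell–TIS, with probability at least $1-\delta$ it deviates from its value at $0$ by at most $Cr(\sqrt n+\sqrt{\ln(2/\delta)})$ on the ball $\|v\|_2\le r$. ∎

## C. Proof of Theorem 3

Here and in Appendix D.3, constants may depend on the parameters listed in Theorem 3. We may assume that $n$ is large, since otherwise the claim is empty for small $c$.

We have $\Theta=\operatorname{avg}_\alpha W_\alpha$, where $W_\alpha=W^{(L)}_\alpha$ depends only on the pixels in the *receptive field* $\alpha+\mathcal R$, with $\mathcal R=\mathcal P^{(1)}+\dots+\mathcal P^{(L)}$. Thus $\|\nu\|_{W_\alpha}$ depends only on the marginal of $\nu$ on that field. In Appendix D.3 we prove the following.

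**Lemma 5.** *Let $x,y\in[0,1]^n$ differ only in one pixel $\beta\in\alpha+\mathcal R$, and let $r=\|x-y\|_2>0$. Then*
$$cr\le\|\delta_x-\delta_y\|_{W_\alpha}^2\le Cr .$$
*The second derivatives of $W_\alpha(x,y)$ with respect to $(x_\beta,y_\beta)$ are bounded by $C/r$.*

### C.1 The Training Set

Choose greedily $2N$ pixels $\beta_1,\gamma_1,\dots,\beta_N,\gamma_N$, with $N\ge cn$, such that no receptive field contains two of them. Orient each coordinate vector so that a step of length $1/2$ from $x_0$ stays in $[0,1]^n$. Let $v_j$ and $v_j'$ be the oriented coordinate vectors of the first channel of $\beta_j$ and $\gamma_j$.

Let $s=\lceil\epsilon^{-1/4}\rceil$. Let $\mathcal G_j$ be the grid $\frac1{2s}\{0,\dots,s-1\}^2$ in the oriented second and third channels of $\gamma_j$. We set
$$X=\big\{x_0+u+t\,(\epsilon v_j+\sqrt\epsilon\,v_j'):\ 1\le j\le N,\ u\in\mathcal G_j,\ t\in\{0,1\}\big\}.$$
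Then $X\subset[0,1]^n$ and $|X|\le2Ns^2\le2n/\sqrt\epsilon$.

In this set, a change of size $\epsilon$ in $\beta_j$ always comes with a change of size $\sqrt\epsilon$ in $\gamma_j$. We show that the trained network assigns to the smaller change an effect comparable with that of the larger one.

### C.2 The Effect of One Pixel

Let
$$\nu_j=\delta_{x_0+\epsilon v_j}-\delta_{x_0},\qquad Z_j=\nu_j(g),\qquad d_j=\|\nu_j\|_\Theta .$$
By Lemma 5, $c\epsilon/n\le d_j^2\le C\epsilon/n$. We claim that
$$\operatorname{Var}Z_j\ge c\,\epsilon/n.\tag{14}$$

Consider the following measure supported on $X$:
$$\mu_j=\frac1{s^2}\sum_{u\in\mathcal G_j}\big(\delta_{x_0+u+\epsilon v_j+\sqrt\epsilon v_j'}-\delta_{x_0+u}\big).$$
On the fields containing $\beta_j$ it has the same marginal as $\nu_j$. On the fields containing neither $\beta_j$ nor $\gamma_j$ its marginal is zero.

On a field containing $\gamma_j$, we expand the squared norm as a sum over $u,u'\in\mathcal G_j$. By Lemma 5, a term with $u=u'$ is at most $C\sqrt\epsilon$. A term with $u\ne u'$ is a mixed second difference with step $\sqrt\epsilon$ in a direction orthogonal to $u-u'$, so it is at most $C\epsilon/\|u-u'\|_2$. Since the grid is two-dimensional, $\sum_{u\ne u'}\|u-u'\|_2^{-1}\le Cs^4$. Hence $\|\mu_j\|_{W_\alpha}^2\le C(\sqrt\epsilon/s^2+\epsilon)\le C\epsilon$. Only $|\mathcal R|$ fields contain $\gamma_j$, so
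$$\|\mu_j\|_\Theta^2\le Cd_j^2.\tag{15}$$

Let $\xi_j=\Theta(\cdot,x_0+\epsilon v_j)-\Theta(\cdot,x_0)$, which represents $\nu_j$ in $\mathcal H_\Theta$. It depends only on the pixels that share a field with $\beta_j$. On $X$ it therefore agrees with the affine function
$$h_j(x)=\xi_j(x_0)+d_j^2\,\frac{v_j'\cdot(x-x_0)}{\sqrt\epsilon}.$$
The Taylor coefficients of $\Psi(t)-t/2$ are nonnegative, so $K\succeq2^{-L}(b^2+x\cdot y/n)$. Since $|\xi_j(x_0)|\le Cd_j$, we get
$$\|h_j\|_K\le C\big(d_j+d_j^2\sqrt{n/\epsilon}\big)\le Cd_j .$$
On the other hand, $\Pi h_j=\Pi\xi_j$ and $\mu_j(\Pi\xi_j)=\mu_j(\xi_j)=d_j^2$. By (15),
$$\nu_j(\Pi h_j)=\|\Pi\xi_j\|_\Theta^2\ge d_j^4/\|\mu_j\|_\Theta^2\ge c\,d_j^2 .$$
Thus $\|\Pi^*\nu_j\|_K\ge cd_j$, and (12) gives (14).

### C.3 The Adversarial Example

Fix $x\in X\cup\{x_0\}$. Let $\mathcal J$ be the set of indices $j$ such that $x$ agrees with $x_0$ at both $\beta_j$ and $\gamma_j$, so that $|\mathcal J|\ge N-1$. For $\mathcal A\subseteq\mathcal J$, put $x_{\mathcal A}=x+\epsilon\sum_{j\in\mathcal A}v_j\in[0,1]^n$.

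The measure $\delta_{x_{\mathcal A}}-\delta_x-\sum_{j\in\mathcal A}\nu_j$ has zero marginal on every field. By (13), almost surely
$$g(x_{\mathcal A})-g(x)=\sum_{j\in\mathcal A}Z_j .$$
The $\nu_j$ are orthogonal with respect to $\Theta$, so (13) also shows that this sum has variance at most $C\epsilon$.

The two variables
$$S_\pm=\max_{\mathcal A\subseteq\mathcal J}\ \pm\sum_{j\in\mathcal A}Z_j=\sum_{j\in\mathcal J}\max(\pm Z_j,0)$$
have a common mean $M$, and $M\ge c\sqrt{n\epsilon}$ by (14). By Borell–TIS, $\mathbb P(S_\pm\le M/2)\le e^{-cn}$. By (13), $0<\operatorname{Var}g(x)\le C$, so $\mathbb P(|g(x)|\ge M/2)\le2e^{-cn\epsilon}$. Outside these events, almost surely some $g(x_{\mathcal A})$ has the sign opposite to $g(x)$. ∎

## D. Lemmas

### D.1 Proof of Lemma 1

We use the following case of the transfer theorem (Flajolet & Sedgewick, 2009, Theorem VI.5). Suppose that a function is analytic in the unit disc and continues analytically across the unit circle except at $\pm1$. Suppose that near each of $\pm1$ it is a convergent power series in $s=(1\mp t)^{1/2}$ with no linear term. Then its Taylor coefficients are $O(j^{-5/2})$.

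Since $\Psi''(t)=1/(\pi\sqrt{1-t^2})$, we have $\Psi(t)=1/\pi+t/2+\sum_{j\ge1}\Psi_{2j}t^{2j}$ with all $\Psi_{2j}>0$. The coefficients sum to $1$, so $\Psi$ maps the closed disc minus $\{1\}$ into the open disc. It continues analytically across the circle except at $\pm1$. Near $1$, the function $\Psi(t)-t$ is $(1-t)^{3/2}$ times an analytic function. Near $-1$, the function $\Psi(t)$ is $(1+t)^{3/2}$ times an analytic function.

By induction in (3), $\kappa_l$ and $\theta_l$ continue across the circle except at $\pm1$, and near these points they are convergent power series in $s$. At $t=1$ this uses $1-\kappa_l=s^2(1+O(s))$, whose square root is analytic in $s$. At $t=-1$ it uses $\kappa_l(-1)\in[0,1)$ for $l\ge2$. The same induction shows that $\kappa_l$ has no linear term in $s$, and that
$$\theta_l(t)=\theta_l(\pm1)-A_l^\pm\sqrt{1-t^2}+O(s^2)\qquad(l\ge2),$$
where
$$A_2^\pm=1/\pi,\qquad A_{l+1}^+=A_l^++l/\pi,\qquad A_{l+1}^-=\Psi'(\kappa_l(-1))\,A_l^- .$$
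For $L\ge2$ we get $0<A_{L+1}^-<A_{L+1}^+$. Define $c_0,c_1>0$ by $c_0\pm c_1=A^\pm_{L+1}$. Then $r$ has no linear term at either point, and the transfer theorem applies to $r$ and $\kappa$.

It follows that the coefficients of $\theta$ have order $j^{-3/2}$ for large $j$. They are all positive because, coefficient by coefficient,
$$\theta\ge\kappa\ge2^{2-L}\,\Psi\circ\Psi\ge2^{2-L}\big(\Psi/2+\Psi^2/(2\pi)\big),$$
and every coefficient of the last series is positive. ∎

### D.2 Proof of Lemma 2

Write $t=x\cdot y$, $a=a(x)$ and $a'=a(y)$, and set
$$D=\sqrt{1-t^2},\qquad J=c_0+c_1t,\qquad F_1=2-D,\qquad F_3=D^3+2t^2 .$$
The series $F_1$ and $F_3$ are even. Their even coefficients are all positive, of order $j^{-3/2}$ and $j^{-5/2}$ respectively. By Lemma 1,
$$c\,JF_1\preceq\Theta\preceq C\,JF_1,\qquad c\,JF_3\preceq K_*\preceq C\,JF_3.\tag{16}$$

For an even dot-product kernel $F\succeq0$, let $F^\flat$ be the kernel obtained by subtracting from its feature map the value at $x_0$:
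$$F^\flat(x,y)=F(x,y)-F(x,x_0)-F(x_0,y)+F(x_0,x_0).$$
It is positive semidefinite and vanishes when either argument is a pole. Put
$$B=F_1^\flat=a+a'-D,\qquad A=(t^2/2)^\flat=\tfrac12\big(a^2+a'^2-D^2\big).$$
Then $0\preceq A\preceq B$, since $t^2/2\preceq F_1$. Expanding the square gives the identity on which the proof rests:
$$(a+a')\,B=\tfrac12B^2+aa'+A.\tag{17}$$
All three terms on the right are positive semidefinite, in every dimension. We transfer this positivity from $B$ to $\Theta_0$. Define
$$U=(a+a')JB=J\big(\tfrac12B^2+aa'+A\big),\qquad\tilde U=U+aa'\Theta_0 .$$

**Preliminaries.** For $F\succeq0$, let $F_0$ be the kernel of the functions in $\mathcal H_F$ that vanish at the poles. Then $\|\sigma\|_{F_0}$ is the minimum of $\|\sigma+\nu\|_F$ over measures $\nu$ supported on the poles. Hence:

(∗) If $E$ vanishes when either argument is a pole and $\pm E\preceq F$, then $\pm E\preceq F_0$.

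Call a kernel *dominated* if it lies between $0$ and $C\Theta$. Since $\Theta^2\preceq C\Theta$, sums and products of dominated kernels are dominated. The kernels $1,J,F_1,K_*$ are dominated by comparison of coefficients. So are $A\preceq B\preceq2F_1+4$ and $aa'$, the latter because $a=2-F_1(\cdot,x_0)$ has bounded norm. By (∗), each of $JB$, $aa'J$, $U$ and $J\Theta_0$ is $\preceq C\Theta_0$.

**Step 1: the kernels controlled by $\tilde U$.** We prove that
$$\Theta_0^2+(K_*)_0+aa'\Theta\preceq C\tilde U.\tag{18}$$

Write $x=\zeta x_0+x_\perp$ and $y=\zeta'x_0+y_\perp$, with $x_\perp,y_\perp$ orthogonal to $x_0$. Then
$$J_0=c_1\,x_\perp\!\cdot y_\perp,\qquad t=\zeta\zeta'+x_\perp\!\cdot y_\perp,\qquad A=\tfrac12a^2a'^2+\zeta\zeta'\,x_\perp\!\cdot y_\perp+\tfrac12(x_\perp\!\cdot y_\perp)^2 .$$
Since $\zeta^2+a^2=1$, we have $1\preceq2(\zeta^2\zeta'^2+a^2a'^2)$. It follows that $x_\perp\cdot y_\perp\preceq4tA$, so $J_0\preceq CJA$.

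For $F\in\{F_1,F_3\}$, the triangle inequality for tensor products of feature maps gives $JF\preceq C(JF^\flat+J)$. Minimizing over masses at the poles, we obtain
$$(JF)_0\preceq C\,(JF^\flat+JA).\tag{19}$$
With $F=F_1$ and (16), this gives $\Theta_0\preceq CJB$. Therefore
$$\Theta_0^2\preceq CB\,(J\Theta_0)\preceq CB\,\Theta_0\preceq CJB^2\preceq CU .$$
Also $\Theta\preceq C(JB+J)\preceq C(\Theta_0+J)$, so $aa'\Theta\preceq C\tilde U$.

For $F=F_3$, we expand $D^3=(a+a'-B)^3$ and use (17):
$$F_3^\flat=D^3-a^3-a'^3+4A=3(a+a')\big(\tfrac12B^2-A\big)-B^3+4A .$$
Since $JB^3\succeq0$ and $\pm J(\tfrac12B^2-A)\preceq U\preceq C\Theta_0$, we get
$$\|\sigma\|_{JF_3^\flat}^2\le6\|a\sigma\|_U\|\sigma\|_U+4\|\sigma\|_U^2\le C\|\sigma\|_{\tilde U}^2 .$$
Together with (16) and (19), this completes the proof of (18).

**Step 2: the difference $E=\Theta_0-JB$.** Let $Y=K_*+aa'J$. By Lemma 1,
$$\Theta-JB=r(t)-(a+a')J .$$
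Since $\pm(a+a')\preceq1+aa'$, we have $\pm(\Theta-JB)\preceq CY$.

The kernel $B$ vanishes at the poles, so $\Theta(\cdot,\pm x_0)=(\Theta-JB)(\cdot,\pm x_0)$. Hence $|\sigma(\Theta(\cdot,\pm x_0))|\le C\|\sigma\|_Y$. Now $\|\sigma\|_\Theta^2-\|\sigma\|_{\Theta_0}^2$ is the quadratic form in these two numbers given by the inverse Gram matrix of the poles, which depends only on $L$. It follows that $\pm E\preceq CY$, and (∗) gives $\pm E\preceq CY_0$.

The kernel $Y_0=(K_*)_0+aa'J$ is $\preceq C\Theta_0$, and by (18) it is also $\preceq C\tilde U$. Therefore
$$|E(a\sigma,\sigma)|\le C\,\|a\sigma\|_{\Theta_0}\,\|\sigma\|_{\tilde U}.\tag{20}$$

**Step 3: the weight.** For $M>0$, the kernel
$$\tilde Q=(a+a'+2Maa')\,\Theta_0=U+(a+a')E+2Maa'\Theta_0$$
satisfies, by (20),
$$\tilde Q(\sigma,\sigma)\ge\|\sigma\|_{\tilde U}^2-C\|a\sigma\|_{\Theta_0}\|\sigma\|_{\tilde U}+(2M-1)\|a\sigma\|_{\Theta_0}^2 .$$
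Fix $M$, depending only on $L$, so large that $\tilde Q\succeq\tilde U/2$. Set
$$w=\frac a{1+Ma},\qquad\tilde\sigma=\frac\sigma{1+Ma}.$$
Since
$$w(x)+w(y)=\frac{a+a'+2Maa'}{(1+Ma)(1+Ma')},$$
we have $Q(\sigma,\sigma)=\tilde Q(\tilde\sigma,\tilde\sigma)\ge\frac12\|\tilde\sigma\|_{\tilde U}^2$. In particular $Q\succeq0$.

As $w\sigma=a\tilde\sigma$, item 1 follows from (18). Let $F$ be any of the three kernels on the left of (18). Each is dominated, so
$$\|\sigma\|_F\le\|\tilde\sigma\|_F+M\|a\tilde\sigma\|_F\le C\|\tilde\sigma\|_{\tilde U}+C\|a\tilde\sigma\|_\Theta\le C\|\sigma\|_Q .$$
The case $F=\Theta_0^2$ gives item 2, and the other two cases give item 3. ∎

### D.3 Proof of Lemma 5

Write $y=x+rv$, where $v$ is a unit vector supported on the pixel $\beta$. Call a function of such pairs *regular* if it is smooth in $(x,r,v)$ for $x\in\mathbb R^n$ and $r\ge0$. The estimates below are uniform on compact sets.

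We show by induction that $K^{(l)}_\alpha$, $\Theta^{(l)}_\alpha$ and $\vartheta^{(l)}_\alpha=\arccos\rho^{(l)}_\alpha$ are regular. If $\beta\notin\alpha+\mathcal P^{(1)}+\dots+\mathcal P^{(l)}$, then $\vartheta^{(l)}_\alpha=0$. Otherwise we claim that
$$cr^2\le1-\rho^{(l)}_\alpha\le Cr^2.\tag{21}$$
The upper bound follows from $\|\delta_x-\delta_y\|^2_{K^{(l)}_\alpha}\le r^2$, obtained as in Appendix B.2, and from $q^{(l)}_\alpha\ge b$. For $l=1$, the lower bound holds because $\vartheta^{(1)}_\alpha$ is the angle between two bounded vectors that have the same first coordinate $b$ and are at distance of order $r$. For the inductive step, convexity gives $1-\Psi(t)\ge(1-t)/2$, and Cauchy–Schwarz gives
$$q^{(l+1)}_\alpha(x)\,q^{(l+1)}_\alpha(y)\,\big(1-\rho^{(l+1)}_\alpha\big)\ge\frac12\operatorname*{avg}_{\gamma\in\mathcal P^{(l+1)}}q^{(l)}_{\alpha+\gamma}(x)\,q^{(l)}_{\alpha+\gamma}(y)\,\big(1-\rho^{(l)}_{\alpha+\gamma}\big).$$
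This proves (21).

The kernels of the first layer are regular, and all $q^{(l)}_\alpha$ are smooth. Suppose that $K^{(l)}_\alpha$ and $\Theta^{(l)}_\alpha$ are regular, and drop the indices of $\rho$ and $\vartheta$. By (21) and Taylor's formula, $(1-\rho)/r^2$ is regular and positive. Moreover $\rho>-1$, because of the bias for $l=1$ and because $\Psi\ge0$ for $l>1$. Hence $\vartheta=2\arcsin\sqrt{(1-\rho)/2}$ is regular. So are
$$\Psi(\rho)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}\pi,\qquad\Psi'(\rho)=1-\frac\vartheta\pi,$$
and therefore $V^{(l)}_\alpha$, $W^{(l)}_\alpha$ and the kernels of the next layer.

It follows that $W_\alpha(x,y)-W_\alpha(x,x)$ is $r$ times a regular function. As a function of $(x,y-x)$, it has bounded first derivatives and second derivatives of size $O(1/r)$. Since $W_\alpha(x,x)$ is a polynomial, both upper bounds of the lemma follow.

For the lower bound, $W_\alpha\succeq K^{(L)}_\alpha\Psi'(\rho^{(L)}_\alpha)$ and (21) give
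$$\|\delta_x-\delta_y\|_{W_\alpha}^2\ge2b^2\,\vartheta^{(L)}_\alpha/\pi\ge cr .$$
Finally, the constants do not depend on $\alpha$, $\beta$ or $\mathcal I$. Indeed, for given $L$, $n_C$, $b$ and patch cardinalities, there are only finitely many kernels $W_\alpha$ up to a relabeling of the pixels. ∎
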